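# A short proof of the regularity theorem for elliptic control problems with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear-quadratic distributed control problem with pointwise state constraints $a\le y\le b$ on a bounded Lipschitz domain in dimension 2 or 3. The elliptic operator $A$ has bounded measurable coefficients. The bounds are continuous and strictly separated, they satisfy $a<0<b$ on the boundary, and $Aa$ and $Ab$ are bounded. Casas, Mateos and Vexler proved that the optimal control and the adjoint state then belong to $H_0^1(\Omega)\cap L^\infty(\Omega)$, and that the Lagrange multiplier belongs to $H^{-1}(\Omega)$. We prove this theorem under the same hypotheses by inserting one family of admissible controls into the variational inequality. The argument uses no potential theory and no estimates for equations with measure data.

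**Mathematics Subject Classification.** 49K20, 49N60, 35J86.

**Keywords and phrases.** Optimal control, state constraints, elliptic equations, regularity of multipliers.

## 1. Introduction

We study the regularity of the solution of

$$
(\mathrm P)\qquad \min_{u\in U_{\rm ad}} J(u)=\frac12\|y_u-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2,
$$

where

$$
U_{\rm ad}=\{u\in L^2(\Omega): a\le y_u\le b\ \text{in }\Omega\}
$$

and the state $y_u$ is determined by the elliptic equation

$$
Ay=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}
$$

The general theory [5] provides a multiplier $\bar\mu$ for the state constraints that is only a measure. It therefore places the adjoint state $\bar\varphi$ and the optimal control $\bar u$ only in $W_0^{1,s}(\Omega)$ for $s<n/(n-1)$. The main theorem of Casas, Mateos and Vexler ([6], Thm. 3.1) states that, under Assumptions 2.1 and 2.2 below, $\bar u$ and $\bar\varphi$ belong to $H_0^1(\Omega)\cap L^\infty(\Omega)$ and $\bar\mu$ belongs to $H^{-1}(\Omega)$. Our purpose is to give a simpler proof of this theorem. We do not revisit the finite element estimates that are deduced from it in [6].

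The proof in [6] rests on potential theory. It locates the supports of $\bar\mu^+$ and $\bar\mu^-$ and represents their potentials by the Green's function. Lower semicontinuity, an estimate away from the support, and the strong maximum principle bound each potential on the support of its measure. A result of Pieper and Vexler [12] for the Laplacian, transferred to $A$ by a two-sided comparison of Green's functions [13], then gives a bound in all of $\Omega$. Finally, a truncation lemma for equations with measure data yields the $H^1$ regularity.

Related results are classical for the biharmonic obstacle problem. Frehse [9, 10] proved interior $H^3$ and $W^{2,\infty}$ regularity, Caffarelli and Friedman [3] developed a potential-theoretic approach, and two obstacles were treated in [4]. For $A=-\Delta$ and a smoother bound, Frehse's results also lead to $\bar\mu\in H^{-1}(\Omega)$; see Brenner [1]. Casas and Tröltzsch [7] obtained $H^1$ regularity of the control in the presence of control constraints. Christof and Vexler [8] proved improved regularity for parabolic problems without using a Slater point.

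We work directly with the variational inequality for $\bar u$. Let $\bar y$ be the optimal state, and let $w$ be the control that the optimality system would associate with $\bar y$ if the multiplier were zero. We compare $\bar u$ with the control generated by the saturated feedback law

$$
Ay=w+\operatorname{Proj}_{[-M,M]}\Big(\frac{\bar y+\varepsilon\eta-y}{\varepsilon}\Big), \tag{1.2}
$$

where the fixed smooth function $\eta$ moves $\bar y$ away from the bounds. The feedback is saturated wherever $y$ violates a bound, so the weak maximum principle makes this control admissible. The variational inequality then shows that these controls are bounded in $H_0^1(\Omega)$ and converge to $\bar u$. They are uniformly bounded by construction, so both regularity properties follow together. Beyond basic functional analysis and Sobolev space calculus, we use only the classical continuity estimate for (1.1), which is also used in [6] to set up the problem.

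The idea of testing a variational inequality with the solution of a singularly perturbed equation, kept in the convex set by a maximum principle, comes from Brézis and Stampacchia [2]. Testing with truncations is Stampacchia's method [13], and the function $w$ is split off as in [6]. Our contribution is the comparison equation (1.2) and its use for (P).

Section 2 contains the hypotheses and a short derivation of the optimality system, so that no result of [6] is needed. The theorem is proved in Section 3. In Section 4 we observe that the same proof needs only one-sided bounds on $Aa$ and $Ab$.

## 2. Assumptions and the optimality system

The hypotheses are those of [6].

**Assumption 2.1.** The set $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is open and bounded, and its boundary $\Gamma$ is Lipschitz. The operator

$$
Ay=-\sum_{i,j=1}^n\partial_{x_j}\big(a_{ij}\,\partial_{x_i}y\big)+a_0y
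$$

has coefficients $a_{ij},a_0\in L^\infty(\Omega)$. For some $\Lambda>0$ and almost every $x\in\Omega$, they satisfy $a_0(x)\ge0$ and $\sum_{i,j}a_{ij}(x)\xi_i\xi_j\ge\Lambda|\xi|^2$ for all $\xi\in\mathbb R^n$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(\Omega)$, and we set

$$
B(y,z)=\int_\Omega\Big(\sum_{i,j=1}^n a_{ij}\,\partial_{x_i}y\,\partial_{x_j}z+a_0yz\Big)\,dx .
$$

This form need not be symmetric. There is a constant $C_A$ such that

$$
B(z,z)\ge\Lambda\|\nabla z\|^2,\qquad |B(y,z)|\le C_A\|\nabla y\|\,\|\nabla z\|\qquad\forall y,z\in H_0^1(\Omega). \tag{2.1}
$$

**Assumption 2.2.** We have $y_d\in L^2(\Omega)$ and $\nu>0$, and the bounds satisfy

$$
a,b\in C(\bar\Omega),\qquad a<b\ \text{ in }\bar\Omega,\qquad a<0<b\ \text{ on }\Gamma, \tag{2.2a}
$$

$$
Aa,\ Ab\in L^\infty(\Omega). \tag{2.2b}
$$

Condition (2.2b) has its usual weak meaning: $b\in H^1_{\rm loc}(\Omega)$ and $B(b,\phi)=(Ab,\phi)$ for all $\phi\in C_c^\infty(\Omega)$, and likewise for $a$. By mollification, these identities hold for every $\phi\in H^1(\Omega)$ with compact support in $\Omega$.

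Let $C_0(\Omega)$ be the space of continuous functions on $\bar\Omega$ that vanish on $\Gamma$. Its dual is the space $\mathcal M(\Omega)$ of finite signed regular Borel measures on $\Omega$. We use the following classical result; see [11], Theorems 8.15 and 8.29. If $f\in W^{-1,4}(\Omega)$, then the solution $y\in H_0^1(\Omega)$ of $Ay=f$ satisfies

$$
y\in C_0(\Omega),\qquad \|\nabla y\|+\|y\|_{L^\infty(\Omega)}\le C\|f\|_{W^{-1,4}(\Omega)}. \tag{2.3}
$$

The same holds for the adjoint operator $A^*$. Since $n\le3$, this covers every $f\in L^2(\Omega)$.

Define

$$
\mathcal Y_{ab}=\{y\in C_0(\Omega):a\le y\le b\},\qquad \mathcal Z=\{z\in H_0^1(\Omega):Az\in C_0(\Omega)\}.
$$

If $\phi\in C_c^\infty(\Omega)$, then $A\phi$ belongs to $W^{-1,4}(\Omega)$, a space in which $C_c^\infty(\Omega)$ is dense. Hence (2.3) gives

$$
\forall\phi\in C_c^\infty(\Omega)\quad\exists\, \{z_k\}\subset\mathcal Z:\quad z_k\to\phi\ \text{ in }H_0^1(\Omega)\text{ and in }C_0(\Omega). \tag{2.4}
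$$

In particular, $\mathcal Z$ is dense in $C_0(\Omega)$. By (2.2a), the function $\min\{\max\{a+\delta,0\},b-\delta\}$ is an interior point of $\mathcal Y_{ab}$ in $C_0(\Omega)$ for small $\delta>0$. So $\mathcal Z$ meets the interior of $\mathcal Y_{ab}$, and the closed convex set $U_{\rm ad}$ is nonempty. Since $J$ is continuous and strongly convex, (P) has exactly one solution $\bar u$. We put $\bar y=y_{\bar u}$.

Define $w\in H_0^1(\Omega)\cap C_0(\Omega)$ and $q\in L^2(\Omega)$ by

$$
\nu B(z,w)=(y_d-\bar y,z)\quad\forall z\in H_0^1(\Omega),\qquad q=\bar u-w. \tag{2.5}
$$

For $h\in L^2(\Omega)$ we have $J'(\bar u)h=(\bar y-y_d,y_h)+\nu(\bar u,h)=\nu(q,h)$. Optimality therefore gives

$$
(q,u-\bar u)\ge0\qquad\forall u\in U_{\rm ad}. \tag{2.6}
$$

The regularity of $\bar u$ will be derived from (2.6). The next statement is standard (see [5] and [6], Thm. 2.3), and it serves only to define $\bar\varphi$ and $\bar\mu$.

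**Proposition 2.3.** *Let Assumptions 2.1 and 2.2 hold, except possibly (2.2b), and set $\bar\varphi=-\nu\bar u$. There is exactly one $\bar\mu\in\mathcal M(\Omega)$ such that*

$$
(\bar\varphi,Az)=(\bar y-y_d,z)+\int_\Omega z\,d\bar\mu\qquad\forall z\in\mathcal Z, \tag{2.7a}
$$

$$
\int_\Omega(y-\bar y)\,d\bar\mu\le0\qquad\forall y\in\mathcal Y_{ab}. \tag{2.7b}
$$

Equation (2.7a) is the transposition form of $A^*\bar\varphi=\bar y-y_d+\bar\mu$ with $\bar\varphi=0$ on $\Gamma$. Thus $\bar\varphi$ and $\bar\mu$ are the adjoint state and the multiplier of [6].

*Proof.* By (2.5), equation (2.7a) is equivalent to

$$
\int_\Omega z\,d\bar\mu=-\nu(q,Az)\qquad\forall z\in\mathcal Z. \tag{2.8}
$$

Uniqueness follows from the density of $\mathcal Z$.

For existence, define $L(z)=-\nu(q,Az)$ on the dense subspace $D=\{y_h:h\in L^2(\Omega)\}$ of $C_0(\Omega)$. By (2.6), we have $L\le L(\bar y)$ on $D\cap\mathcal Y_{ab}$. This set contains a ball of $D$ for the supremum norm, so $L$ is bounded and extends to a measure $\bar\mu$ satisfying (2.8). Since $\mathcal Y_{ab}$ is convex with nonempty interior, $D\cap\mathcal Y_{ab}$ is dense in it, and (2.7b) follows. $\square$

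## 3. Regularity of the control, the adjoint state and the multiplier

**Theorem 3.1** (Casas, Mateos and Vexler [6]). *If Assumptions 2.1 and 2.2 hold, then*

$$
\bar u,\bar\varphi\in H_0^1(\Omega)\cap L^\infty(\Omega)\qquad\text{and}\qquad\bar\mu\in\mathcal M(\Omega)\cap H^{-1}(\Omega).
$$

We first choose $M$ and $\eta$ in (1.2). Since $w$, $Aa$ and $Ab$ are bounded, there is $M>0$ with

$$
Aa\le w+M\quad\text{and}\quad w-M\le Ab\qquad\text{a.e. in }\Omega. \tag{3.1}
$$

We write $T(s)=\min\{\max\{s,-M\},M\}$ for the projection onto $[-M,M]$.

By (2.2a), the sets $\{\bar y=a\}$ and $\{\bar y=b\}$ are disjoint compact subsets of $\Omega$, possibly empty. Take $\eta\in C_c^\infty(\Omega)$ equal to $M$ on an open neighborhood of the first set and to $-M$ on an open neighborhood of the second. For all sufficiently small $\varepsilon>0$,

$$
a+\varepsilon M\le\bar y+\varepsilon\eta\le b-\varepsilon M\qquad\text{in }\bar\Omega. \tag{3.2}
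$$

Indeed, on the first neighborhood the left inequality reduces to $a\le\bar y$, and outside it $\bar y-a$ has a positive minimum. The right inequality is checked in the same way. From now on we consider only such $\varepsilon$.

The next two lemmas construct the comparison control and show that it is admissible.

**Lemma 3.2.** *There exists $p_\varepsilon\in H_0^1(\Omega)$ such that*

$$
\varepsilon A(p_\varepsilon-\eta)+T(p_\varepsilon)=q\qquad\text{in }H^{-1}(\Omega). \tag{3.3}
$$

*Proof.* By the Lax–Milgram theorem, $R=(I+\varepsilon A)^{-1}$ maps $H^{-1}(\Omega)$ into $H_0^1(\Omega)$. By (2.1) and Poincaré's inequality, $B(z,z)\ge\lambda\|z\|^2$ on $H_0^1(\Omega)$ for some $\lambda>0$. Hence $R$ has norm at most $(1+\varepsilon\lambda)^{-1}$ on $L^2(\Omega)$. Since $s\mapsto s-T(s)$ is 1-Lipschitz, the map

$$
p\mapsto R\big(q+\varepsilon A\eta+p-T(p)\big)
$$

is a contraction of $L^2(\Omega)$. Its fixed point lies in $H_0^1(\Omega)$ and solves (3.3). $\square$

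**Lemma 3.3.** *The control $u_\varepsilon=w+T(p_\varepsilon)$ belongs to $U_{\rm ad}$.*

*Proof.* By (3.3), $u_\varepsilon=\bar u-\varepsilon A(p_\varepsilon-\eta)$. Its state is therefore

$$
y_\varepsilon=\bar y+\varepsilon\eta-\varepsilon p_\varepsilon ,
$$

and $y_\varepsilon\in C_0(\Omega)$ because $u_\varepsilon\in L^2(\Omega)$. Almost everywhere on $\{y_\varepsilon>b\}$, inequality (3.2) forces $p_\varepsilon<-M$, and so $u_\varepsilon=w-M\le Ab$ there.

The function $\zeta=(y_\varepsilon-b)^+$ vanishes near $\Gamma$, since $y_\varepsilon-b$ is continuous on $\bar\Omega$ and negative on $\Gamma$. Thus $\zeta\in H^1(\Omega)$ has compact support, and

$$
B(\zeta,\zeta)=B(y_\varepsilon-b,\zeta)=(u_\varepsilon-Ab,\zeta)\le0 .
$$

Hence $\zeta=0$, that is, $y_\varepsilon\le b$.

Likewise, almost everywhere on $\{y_\varepsilon<a\}$ we have $p_\varepsilon>M$ and $u_\varepsilon=w+M\ge Aa$. For $\zeta=(a-y_\varepsilon)^+$ this gives $B(\zeta,\zeta)=(Aa-u_\varepsilon,\zeta)\le0$, so $y_\varepsilon\ge a$. $\square$

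*Proof of Theorem 3.1.* Put $v_\varepsilon=T(p_\varepsilon)\in H_0^1(\Omega)$. We have $\nabla v_\varepsilon=\chi_{\{|p_\varepsilon|<M\}}\nabla p_\varepsilon$ and $a_0p_\varepsilon v_\varepsilon\ge a_0v_\varepsilon^2$, whence

$$
B(p_\varepsilon,v_\varepsilon)\ge B(v_\varepsilon,v_\varepsilon)\ge\Lambda\|\nabla v_\varepsilon\|^2 .
$$

By Lemma 3.3 we may take $u=u_\varepsilon$ in (2.6). Using $\bar u-u_\varepsilon=q-v_\varepsilon$ and testing (3.3) with $v_\varepsilon$, we obtain

$$
\begin{aligned}
0\ge(q,q-v_\varepsilon)&=\|q-v_\varepsilon\|^2+\varepsilon B(p_\varepsilon-\eta,v_\varepsilon)\\
&\ge\|q-v_\varepsilon\|^2+\varepsilon\|\nabla v_\varepsilon\|\big(\Lambda\|\nabla v_\varepsilon\|-C_A\|\nabla\eta\|\big).
\end{aligned}
$$

Consequently,

$$
\|\nabla v_\varepsilon\|\le\frac{C_A}{\Lambda}\|\nabla\eta\|\qquad\text{and}\qquad\|q-v_\varepsilon\|^2\le\varepsilon\,\frac{C_A^2}{\Lambda}\|\nabla\eta\|^2 .
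$$

As $\varepsilon\to0$, the functions $v_\varepsilon$ thus converge to $q$ in $L^2(\Omega)$, remain bounded in $H_0^1(\Omega)$, and satisfy $|v_\varepsilon|\le M$. It follows that $q\in H_0^1(\Omega)$ and $|q|\le M$ almost everywhere. Hence $\bar u=w+q$ and $\bar\varphi=-\nu\bar u$ belong to $H_0^1(\Omega)\cap L^\infty(\Omega)$.

Since $q\in H_0^1(\Omega)$, identity (2.8) reads

$$
\int_\Omega z\,d\bar\mu=-\nu B(z,q)\qquad\forall z\in\mathcal Z .
$$

By (2.4) it also holds for all $z\in C_c^\infty(\Omega)$. This means that $\bar\mu=-\nu A^*q\in H^{-1}(\Omega)$. $\square$

**Remark 3.4.** The proof is quantitative. For any $M>0$ satisfying (3.1) and any corresponding $\eta$, it gives

$$
\|\bar u-w\|_{L^\infty(\Omega)}\le M,\qquad\|\nabla(\bar u-w)\|\le\frac{C_A}{\Lambda}\|\nabla\eta\|,\qquad\|\bar\mu\|_{H^{-1}(\Omega)}\le\frac{\nu C_A^2}{\Lambda}\|\nabla\eta\|,
$$

where $H_0^1(\Omega)$ carries the norm $\|\nabla\cdot\|$. The geometry of the two contact sets enters only the last two bounds, through $\eta$.

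## 4. An extension

Condition (2.2b) cannot simply be omitted. In [6], Remark 3.4, there is an example where $Ab\in L^r(\Omega)$ for all $r<\infty$ and the multiplier is a Dirac measure. Our proof, however, uses only an upper bound for $Aa$ and a lower bound for $Ab$.

**Corollary 4.1.** *Let Assumptions 2.1 and 2.2 hold with (2.2b) replaced by the following condition: $a,b\in H^1_{\rm loc}(\Omega)$, and there is a constant $c\ge0$ such that*

$$
B(a,\phi)\le c\int_\Omega\phi\,dx,\qquad B(b,\phi)\ge-c\int_\Omega\phi\,dx\qquad\forall\phi\in C_c^\infty(\Omega),\ \phi\ge0. \tag{4.1}
$$

*Then the conclusions of Theorem 3.1 hold, and $\|\bar u\|_{L^\infty(\Omega)}\le c+2\|w\|_{L^\infty(\Omega)}$.*

*Proof.* In place of (3.1), take any $M>c+\|w\|_{L^\infty(\Omega)}$. Only Lemma 3.3 has to be checked again. By mollification, (4.1) holds for nonnegative $H^1$ functions with compact support. For $\zeta=(y_\varepsilon-b)^+$ and $\zeta=(a-y_\varepsilon)^+$ we obtain, respectively,

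$$
B(\zeta,\zeta)\le(w-M+c,\zeta)\le0\qquad\text{and}\qquad B(\zeta,\zeta)\le(c-w-M,\zeta)\le0 .
$$

So $u_\varepsilon$ is admissible, and the rest of the proof is unchanged. The bound on $\bar u$ follows from $|\bar u-w|\le M$ by letting $M$ decrease to $c+\|w\|_{L^\infty(\Omega)}$. $\square$

Condition (4.1) allows certain bounds with kinks. For $A=-\Delta$, it holds whenever $a$ is a maximum and $b$ is a minimum of finitely many functions in $C^2(\bar\Omega)$. For constant bounds $a<0<b$, it holds with $c=0$ for every operator satisfying Assumption 2.1.
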